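\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}

\begin{document}

\title{A Short Analysis of Perturbation-Based Kernel Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large kernel matrices are too expensive to diagonalize, so their leading eigenvectors are often extended from a small submatrix by the Nystr{\"o}m method. Mitz and Shkolnisky introduced perturbation formulas that require only the leading eigenpairs of a matrix, bounded their error, and showed that they contain the Nystr{\"o}m method and three of its variants. In this paper, we give a simpler proof of these results. We multiply the approximate and the exact eigenvector by the same matrix and subtract. All the error bounds follow from the resulting equation, and the only perturbation result that we quote is Weyl's inequality. The equivalence with the four Nystr{\"o}m-type methods follows from one further identity: for a principal submatrix, the perturbation formula is a step of the shifted power method. The proof also yields an explicit remainder and the best possible coefficient for the linear error term.
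\end{abstract}

\section{Introduction}

Many algorithms in data analysis, such as Laplacian eigenmaps~\cite{BN}, represent $n$ data points by the leading eigenvectors of an $n\times n$ kernel matrix. For large $n$, these eigenvectors have to be approximated. The standard tool is the Nystr{\"o}m method~\cite{WS}, which diagonalizes a small principal submatrix and extends its eigenvectors to the remaining points. Its variants use a larger submatrix~\cite{LBKL}, shift the spectrum~\cite{WZQZ}, or average over several submatrices~\cite{KMT}.

A related task is to update the eigenvectors of a matrix after a perturbation. The classical first-order expansion, for which two proofs can be found in~\cite{GLO}, involves every eigenpair of the unperturbed matrix. Corrections that compensate for missing eigenpairs have long been used in structural dynamics~\cite{Akgun}, and were analyzed for rank-one updates in~\cite{MSS}. Mitz and Shkolnisky~\cite{MS} treated a general symmetric perturbation, with the unknown eigenvalues replaced by one parameter. Their main result has two parts: error bounds for the resulting truncated formulas~\cite[Propositions~3.1 and~3.2]{MS}, and the identification of the Nystr{\"o}m method and its variants as special cases~\cite[Propositions~5.1 and~6.1--6.3]{MS}. (We use the numbering of the arXiv version.)

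The only proof of this result that we know of is the original one. It quotes the classical expansion, and then compares each truncated formula with it through a partial fraction identity, a summation over the unknown eigenvectors, and a termwise estimate. The Nystr{\"o}m vectors are compared with the perturbation vectors entry by entry, separately for the sampled and the unsampled indices, and the shifted method is handled by an additional reduction. There is also a mismatch of hypotheses: the expansion is quoted for a matrix with distinct positive eigenvalues, but is applied to matrices that have zero as a multiple eigenvalue.

We make three contributions. First, we obtain the error bounds of both orders, and the bound for the eigenvalues, from the single equation~\eqref{eq:key}. The approximation is compared directly with the exact eigenvector, so the classical expansion is no longer an intermediate step, and no sum over the unknown eigenvectors is formed. Second, we prove all four equivalences by the single identity~\eqref{eq:power}, without looking at entries or distinguishing cases. Third, the shorter argument gives a stronger statement. The sum over the unknown eigenvalues in the original bounds becomes a maximum, the remainder is explicit for perturbations of any size, and only the eigenvalue being updated has to be simple.

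The ingredients are elementary and have precedents. Our estimate of the quadratic remainder is the standard reduced resolvent argument, as in~\cite[Lemma~13]{JY} and~\cite[Theorem~3.8]{HN}; we carry it out in full. The telescoping sum that we use is the matrix counterpart of the scalar identities in~\cite{MS,MSS}, and bounds with a maximum were proved for rank-one updates in~\cite[Theorem~2.3]{MSS}. The vanishing of the inner products in the Nystr{\"o}m setting is observed in~\cite{MS}, and appears in block form in~\cite[Section~2.4]{EKKT}. The connection between the Nystr{\"o}m method and a step of subspace iteration is noted in~\cite[Section~5.4]{HMT}.

Section~\ref{sec:prem} sets the notation. Section~\ref{sec:trunc} states the error bounds, and Section~\ref{sec:framework} applies them to kernel matrices. The Nystr{\"o}m method is treated in Section~\ref{sec:nys} and its variants in Section~\ref{sec:variants}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:summary} concludes. The two proofs appear in full in Appendices~\ref{app:error} and~\ref{app:nys}.

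\section{Preliminaries}\label{sec:prem}

In this section, we recall the Nystr{\"o}m-type methods and set up the perturbation problem. Throughout, $1\le m<n$, and eigenvalues are listed in descending order.

\subsection{Nystr{\"o}m-type methods}\label{sec:prem_nys}

Let $K\in\mathbb{R}^{n\times n}$ be symmetric and positive-semidefinite, with eigenvalues $\lambda_i$ and unit eigenvectors $u_i$. We encode a sample of $l\ge m$ distinct indices by the matrix $J\in\mathbb{R}^{n\times l}$ formed by the corresponding columns of the identity. Thus $J^TJ=I$, the sampled columns of $K$ are $KJ$, and the sampled principal submatrix is $K'=J^TKJ$. Let $\{(\lambda_i',u_i')\}_{i=1}^m$ be the leading eigenpairs of $K'$, with $\norm{u_i'}_2=1$. Since the formulas to be compared divide by these eigenvalues and by their differences, we assume that $\lambda_1'>\cdots>\lambda_m'>0$.

Given a shift $\mu\notin\{\lambda_1',\ldots,\lambda_m'\}$, define
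\begin{equation}\label{eq:nys}
\hat u_i=\sqrt{\frac ln}\,\frac{(K-\mu I)Ju_i'}{\lambda_i'-\mu},\qquad
\hat\lambda_i=\frac nl(\lambda_i'-\mu)+\mu,\qquad 1\le i\le m,
\end{equation}
and for $\mu=0$ let $\widetilde K_{\text{nys}}=\sum_{i=1}^m\hat\lambda_i\hat u_i\hat u_i^T$. The classical Nystr{\"o}m method is the case $l=m$, $\mu=0$.

We take the variants in the form considered in~\cite{MS}. The randomized SVD method is the case $l\ge m$, $\mu=0$, with the eigenpairs of $K'$ regarded as exact. The spectrum shifted method is the case $l=m$ with a general $\mu$; it runs the classical method on $K-\mu I$ and adds $\mu$ back to the eigenvalues. The ensemble method averages the matrices $\widetilde K_{\text{nys}}$ of several samples.

\subsection{Perturbation of a symmetric matrix}\label{sec:prem_pert}

Let $A',E\in\mathbb{R}^{n\times n}$ be symmetric, and let $A=A'+E$. We write $t_1\ge\cdots\ge t_n$ for the eigenvalues of $A'$, $v_1,\ldots,v_n$ for corresponding orthonormal eigenvectors, and $s_1\ge\cdots\ge s_n$ for the eigenvalues of $A$. Let $w_i$ be any unit eigenvector of $A$ for $s_i$, with its sign chosen so that $\langle w_i,v_i\rangle\ge0$. The gap at $t_i$ is
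\[
g_i=\min_{k\ne i}\abs{t_i-t_k}.
\]
Besides the spectral theorem, we use only Weyl's inequality~\cite[Chapter~IV]{SS},
\begin{equation}\label{eq:weyl}
\abs{s_i-t_i}\le\norm{E}_2,\qquad 1\le i\le n.
\end{equation}

\section{Error of the truncated perturbation formulas}\label{sec:trunc}

In this section, we state the first part of the main result. Fix $i\le m$ with $g_i>0$, and a real parameter $\mu\ne t_i$. Let
\[
r_i=Ev_i-\sum_{k=1}^m\langle Ev_i,v_k\rangle v_k
\]
be the component of $Ev_i$ orthogonal to the $m$ known eigenvectors. The eigenvalue $s_i$ is approximated by
\begin{equation}\label{eq:val}
\widetilde s_i=t_i+\langle Ev_i,v_i\rangle,
\end{equation}
and the truncated formula of order $p\ge1$ for $w_i$ is
\begin{equation}\label{eq:vec}
\widetilde w_i^{(p)}=v_i+\sum_{k=1,\,k\ne i}^m\frac{\langle Ev_i,v_k\rangle}{t_i-t_k}v_k
+\sum_{j=0}^{p-1}\frac{(A'-\mu I)^j}{(t_i-\mu)^{j+1}}\,r_i .
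\end{equation}
The cases $p=1$ and $p=2$ are the first-order and second-order formulas of~\cite{MS}.

\begin{proposition}[Error bounds]\label{prop:error}
For every symmetric $E$ and every $p\ge1$,
\begin{equation}\label{eq:error}
\norm{w_i-\widetilde w_i^{(p)}}_2\le\kappa_{i,p}\norm{E}_2+\frac{10\norm{E}_2^2}{g_i^2}
\qquad\text{and}\qquad
\abs{s_i-\widetilde s_i}\le\frac{6\norm{E}_2^2}{g_i},
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa_{i,p}=\max_{k>m}\frac{\abs{t_k-\mu}^p}{\abs{t_i-t_k}\abs{t_i-\mu}^p}.
\end{equation}
\end{proposition}

Appendix~\ref{app:error} contains the proof. The idea is to multiply~\eqref{eq:vec} by $t_iI-A'$. This clears the denominators of the first sum and makes the second sum telescope. What remains is the equation satisfied by $w_i$, up to the last term of the telescoping sum and a quadratic error.

Since $\abs{t_i-t_k}\ge\abs{t_i-t_{m+1}}$ for $k>m$, Proposition~\ref{prop:error} gives
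\begin{equation}\label{eq:original}
\norm{w_i-\widetilde w_i^{(p)}}_2\le
\frac{\sum_{k=m+1}^n\abs{t_k-\mu}^p}{\abs{t_i-t_{m+1}}\abs{t_i-\mu}^p}\norm{E}_2+O\big(\norm{E}_2^2\big),
\end{equation}
with a remainder that does not depend on $\mu$. For $p=1$ and $p=2$, these are exactly the bounds of~\cite[Propositions~3.1 and~3.2]{MS}.

\begin{corollary}\label{cor:flat}
If $t_{m+1}=\cdots=t_n=\mu$, then $\widetilde w_i^{(p)}$ is the same for all $p$, and its error is at most $10\norm{E}_2^2/g_i^2$.
\end{corollary}

Indeed, in this case $(A'-\mu I)r_i=0$ and $\kappa_{i,p}=0$. This recovers~\cite[Proposition~3.3 and Corollary~3.4]{MS}, which concern a matrix of rank $m$ with and without a spectrum shift.

\section{The kernel approximation framework}\label{sec:framework}

In this section, we specialize the formulas to kernel matrices, following~\cite{MS}. Let $K^s$ be a symmetric matrix obtained from $K$ by setting some entries to zero, and let $(\lambda_k^s,u_k^s)$ be its eigenpairs. Assume that $\lambda_1^s,\ldots,\lambda_m^s$ are distinct and different from $\mu$. The perturbation approximation $(\widetilde\lambda_i,\widetilde u_i)$ of $(\lambda_i,u_i)$ is given by~\eqref{eq:val} and~\eqref{eq:vec} with
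\[
A'=K^s,\qquad E=K-K^s,\qquad p=1,
\]
and the kernel is approximated by $\widetilde K_{\text{pert}}=\sum_{i=1}^m\widetilde\lambda_i\widetilde u_i\widetilde u_i^T$.

From now on, $g_i$ is the gap of $K^s$ at $\lambda_i^s$ whenever a kernel is discussed, and the sign of $u_i$ is chosen so that $\langle u_i,u_i^s\rangle\ge0$. If $g_i>0$, which is automatic for $i<m$, then Proposition~\ref{prop:error} yields
\[
\norm{u_i-\widetilde u_i}_2\le
\frac{\max_{k>m}\abs{\lambda_k^s-\mu}}{\abs{\lambda_i^s-\lambda_{m+1}^s}\abs{\lambda_i^s-\mu}}\norm{K-K^s}_2
+\frac{10\norm{K-K^s}_2^2}{g_i^2},
\qquad
\big\lvert\lambda_i-\widetilde\lambda_i\big\rvert\le\frac{6\norm{K-K^s}_2^2}{g_i}.
\]
These inequalities imply the bounds of~\cite[Section~4]{MS}. They hold for any pattern of retained entries, including the band and sparse patterns proposed in that paper.

\section{Recovering the Nystr{\"o}m method}\label{sec:nys}

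In this section, we state the second part of the main result. When $K^s$ retains a principal submatrix, the perturbation approximation multiplies $u_i^s$ by $K-\mu I$ and rescales it. In other words, it performs one step of the shifted power method, and so does~\eqref{eq:nys}.

\begin{proposition}[Equivalence]\label{prop:nys}
In the setting of Section~\ref{sec:prem_nys}, let $K^s=JK'J^T$ be the sampled submatrix padded with zeros. Its $m$ leading eigenpairs can be taken to be $(\lambda_i',Ju_i')$, and their perturbation approximation with parameter $\mu$ is
\begin{equation}\label{eq:power}
\big(\widetilde\lambda_i,\widetilde u_i\big)=\left(\lambda_i',\ \frac{(K-\mu I)Ju_i'}{\lambda_i'-\mu}\right),\qquad 1\le i\le m.
\end{equation}
Consequently,
\begin{equation}\label{eq:equiv}
\hat u_i=\sqrt{\frac ln}\,\widetilde u_i
\qquad\text{and}\qquad
\hat\lambda_i-\mu=\frac nl\big(\widetilde\lambda_i-\mu\big),
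\end{equation}
and for $\mu=0$ we have $\widetilde K_{\text{nys}}=\widetilde K_{\text{pert}}$.
\end{proposition}

We prove this in Appendix~\ref{app:nys}. The case $l=m$, $\mu=0$ is~\cite[Proposition~5.1]{MS}. In that case the last $n-m$ eigenvalues of $K^s$ are zero, so Corollary~\ref{cor:flat} applies and gives the following bound.

\begin{corollary}[Error of the Nystr{\"o}m eigenvectors]\label{cor:nys_error}
The classical Nystr{\"o}m method satisfies
\[
\norm{u_i-\sqrt{\frac nm}\,\hat u_i}_2\le\frac{10\norm{K-K^s}_2^2}{g_i^2},\qquad 1\le i\le m,
\]
where $g_i$ is the distance from $\lambda_i'$ to the set $\{0\}\cup\{\lambda_k':k\ne i\}$.
\end{corollary}

This is~\cite[Proposition~5.2]{MS} with an explicit constant. The factor $\sqrt{n/m}$ is not printed there, but Section~\ref{sec:ex_scale} shows that it is necessary when $u_i$ is a unit vector.

\section{Recovering the variants of the Nystr{\"o}m method}\label{sec:variants}

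In this section, we read off the remaining equivalences~\cite[Propositions~6.1--6.3]{MS}. They concern three schemes within the framework. The \emph{$l$-block} scheme takes $K^s=JK'J^T$ with $l\ge m$ and $\mu=0$. The \emph{$\mu$-shifted} scheme takes the same $K^s$ with $l=m$ and a general $\mu$. The \emph{block-diagonal} scheme applies the $l$-block scheme to each of several diagonal blocks, and averages the resulting matrices $\widetilde K_{\text{pert}}$. As for the classical method, equality of eigenpairs is understood up to the fixed scaling~\eqref{eq:equiv}.

\begin{corollary}
The $l$-block scheme gives the eigenpairs and the kernel approximation of the randomized SVD Nystr{\"o}m method. The $\mu$-shifted scheme gives the eigenpairs of the spectrum shifted Nystr{\"o}m method. The block-diagonal scheme gives the eigenpairs, block by block, and the kernel approximation of the ensemble Nystr{\"o}m method whose samples are the blocks.
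\end{corollary}

The first two statements are instances of Proposition~\ref{prop:nys}. The third follows by applying the first to each block and averaging.

\section{Examples}\label{sec:examples}

In this section, we give two examples that show in what sense the bounds cannot be improved.

\subsection{The linear coefficient is optimal}

Given $A'$, $i$, $\mu$ and $p$, let $k>m$ attain the maximum in~\eqref{eq:kappa}, and take $E=\varepsilon(v_iv_k^T+v_kv_i^T)$ with $\varepsilon>0$. Then $\norm{E}_2=\varepsilon$ and $r_i=\varepsilon v_k$. The first term of the exact error formula~\eqref{eq:exact} therefore has norm $\kappa_{i,p}\varepsilon$, while the other two have total norm at most $10\varepsilon^2/g_i^2$. Hence
\[
\norm{w_i-\widetilde w_i^{(p)}}_2\ge\kappa_{i,p}\,\varepsilon-\frac{10\varepsilon^2}{g_i^2},
\]
and $\kappa_{i,p}$ cannot be replaced by a smaller number. If the unknown eigenvalues are all equal, the coefficient in~\eqref{eq:original} is $(n-m)\kappa_{i,p}$.

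\subsection{The Nystr{\"o}m scaling cannot be omitted}\label{sec:ex_scale}

Let $K=\operatorname{diag}(1,\eta)$ with $0<\eta<1$, and sample the first column, with $l=m=1$ and $\mu=0$. Then $u_1=\widetilde u_1=(1,0)^T$ and $\hat u_1=u_1/\sqrt2$. Thus $\norm{u_1-\hat u_1}_2=1-1/\sqrt2$, although $\norm{K-K^s}_2=\eta$ can be arbitrarily small.

\section{Summary and future work}\label{sec:summary}

We have reduced the analysis of the framework of Mitz and Shkolnisky to two identities. Equation~\eqref{eq:key} gives the error bounds for the eigenvalues and for the eigenvector formulas of every order, and equation~\eqref{eq:power} gives the equivalence with the four Nystr{\"o}m-type methods.

Like the original bounds, ours are informative only when $\norm{K-K^s}_2$ is small compared with the gap $g_i$. A version of~\eqref{eq:key} for invariant subspaces would be a natural way to treat clustered leading eigenvalues.

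\appendix

\section{Proof of Proposition~\ref{prop:error}}\label{app:error}

We drop the indices $i$ and $p$ from the notation, and write
\[
\varepsilon=\norm{E}_2,\qquad L=tI-A',\qquad X=\frac{A'-\mu I}{t-\mu},\qquad F=E-(s-t)I.
\]

Multiply~\eqref{eq:vec} by $L$. Since $Lv_k=(t-t_k)v_k$, the term $v$ disappears and the first sum becomes $Ev-r-(\widetilde s-t)v$. Since $L/(t-\mu)=I-X$, the second sum telescopes to $r-X^pr$. For the exact eigenvector, $Aw=sw$ says that $Lw=Fw$. Thus,
\begin{align*}
L\widetilde w&=Ev-(\widetilde s-t)v-X^pr,\\
Lw&=Ev-(s-t)v+F(w-v),
\end{align*}
and subtracting gives
\begin{equation}\label{eq:key}
L(w-\widetilde w)+(s-\widetilde s)v=X^pr+F(w-v).
\end{equation}

Let $L^+$ be the pseudoinverse of $L$, so that $L^+v=0$, $L^+L=I-vv^T$ and $\norm{L^+}_2=1/g$. Let $c=\langle w,v\rangle\in[0,1]$. The vectors $X^jr$ lie in the span of $v_{m+1},\ldots,v_n$, so they are orthogonal to $v$, and $\langle\widetilde w,v\rangle=1$. Applying $L^+$ to~\eqref{eq:key}, and taking the inner product of~\eqref{eq:key} with $v$, we get respectively
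\begin{equation}\label{eq:exact}
w-\widetilde w=L^+X^pr+L^+F(w-v)-(1-c)v,
\qquad
s-\widetilde s=\langle F(w-v),v\rangle.
\end{equation}

It remains to bound these terms. On the span of $v_{m+1},\ldots,v_n$, the symmetric matrix $L^+X^p$ has norm $\kappa$, by~\eqref{eq:kappa}. As $\norm{r}_2\le\varepsilon$, we have $\norm{L^+X^pr}_2\le\kappa\varepsilon$. Next, $\norm{F}_2\le2\varepsilon$ by~\eqref{eq:weyl}, and $w-cv=L^+Lw=L^+Fw$. Therefore,
\[
\tfrac12\norm{w-v}_2^2=1-c\le1-c^2=\norm{w-cv}_2^2\le\frac{4\varepsilon^2}{g^2}.
\]
In particular, $\norm{w-v}_2\le3\varepsilon/g$ and $\norm{F(w-v)}_2\le6\varepsilon^2/g$. Substituting in~\eqref{eq:exact} gives $\norm{w-\widetilde w}_2\le\kappa\varepsilon+(6+4)\varepsilon^2/g^2$ and $\abs{s-\widetilde s}\le6\varepsilon^2/g$, which is~\eqref{eq:error}. \qed

\section{Proof of Proposition~\ref{prop:nys}}\label{app:nys}

The matrix $K^s=JK'J^T$ satisfies $K^sJ=JK'$ and vanishes on the orthogonal complement of the range of $J$. As $\lambda_m'>0$, we may take its leading eigenpairs to be $(\lambda_i^s,u_i^s)=(\lambda_i',Ju_i')$.

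For $E=K-K^s$ we have $J^TEJ=K'-K'=0$, so $\langle Eu_i^s,u_k^s\rangle=0$ for all $i,k\le m$. Hence $\widetilde\lambda_i=\lambda_i'$, the first sum in~\eqref{eq:vec} vanishes, and $r_i=Eu_i^s=(K-\lambda_i'I)u_i^s$. It follows that
\[
\widetilde u_i=u_i^s+\frac{(K-\lambda_i'I)u_i^s}{\lambda_i'-\mu}=\frac{(K-\mu I)u_i^s}{\lambda_i'-\mu},
\]
which proves~\eqref{eq:power}. Comparison with~\eqref{eq:nys} gives~\eqref{eq:equiv}. For $\mu=0$, the factors $n/l$ and $l/n$ cancel in each term $\hat\lambda_i\hat u_i\hat u_i^T$, so $\widetilde K_{\text{nys}}=\widetilde K_{\text{pert}}$. \qed

\end{document}
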